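# Constant Stepsize Q-learning: A Bias Expansion Free of Mixing Time, Coverage and State Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with a constant stepsize $\alpha$ on one Markovian trajectory has a biased stationary mean. Known expansions of this bias describe a fixed finite problem as $\alpha\to0$. Their range of validity and their remainders deteriorate with the mixing time, the smallest visitation probability and the number of states. We remove all three dependences. For every $\alpha\in(0,1]$ and every irreducible, positive recurrent behavior chain on a finite or countable space, we expand the bias to any order $m$ with explicit coefficients. The truncation error is at most $\frac H2(2\alpha H)^{m+1}$, where $H=1/(1-\gamma)$. The only other term is a nonnegative maximization bias. With $A$ actions it is at most $8\sqrt{\alpha H^3\log A}$. With action gap $\Delta\le1$ it is at most $\Delta e^{-\Delta^2/(16\alpha H^2)}$ once $\alpha\le\Delta^2/(16H^2\log(AH))$. We prove lower bounds for both terms and obtain Richardson–Romberg guarantees with absolute constants.

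## 1 Introduction

Stochastic approximation (SA) solves fixed-point equations from noisy observations, and Q-learning is its best-known instance in reinforcement learning. With a constant stepsize, the iterates settle into a stationary law around the optimal Q-function $q^*$. Averaging removes the fluctuations but leaves the asymptotic bias $\mathbb Eq_\infty-q^*$.

For a finite Markov decision process (MDP) with a unique optimal policy, Zhang and Xie [1] proved that
$$\mathbb Eq_\infty=q^*+\alpha B+\mathcal O(\alpha^2+\alpha^2t_{\alpha^2}^2),\tag{1}$$
where $t_\delta$ is the mixing time of the data. Their theory requires $\alpha t_\alpha\lesssim\nu_{\min}^2/(H^2\log(|\mathcal S||\mathcal A|))$, where $\nu_{\min}$ is the smallest visitation probability. The admissible stepsizes therefore shrink at least quadratically with the size of the problem. The constant in their remainder also contains the factor $|\mathcal S|^3|\mathcal A|^3/\Delta^3$. Later work finds a term of order $\sqrt\alpha$ when optimal actions are tied [2, 3], again for a fixed problem as $\alpha\to0$.

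This paper gives an expansion that is uniform over problems:
$$\mathbb Eq_\infty-q^*=\underbrace{\sum_{j=1}^m\alpha^jB_j+\varepsilon_m(\alpha)}_{\text{memory bias}}+\underbrace{R(\alpha)}_{\text{maximization bias}}.\tag{2}$$
Our results are as follows.

- **Stationary law.** It exists and is unique for all $\alpha\in(0,1]$. The state space may be countable, and no mixing rate is assumed.
- **Expansion.** Every term in (2) is bounded using only $\alpha,H,A$ and $\Delta$, and ties are allowed. In particular, if $\alpha\le\Delta^2/(16H^2\log(AH))$, then (1) improves to
$$\|\mathbb Eq_\infty-q^*-\alpha B_1\|_\infty\le2\alpha^2H^3+\Delta e^{-\Delta^2/(16\alpha H^2)}.\tag{3}$$
- **Sharpness.** The bound on $\varepsilon_m$ has the right powers of $\alpha$ and $H$ at every order. We determine the worst case of $R$ in three regimes of the gap.
- **Extrapolation.** Richardson–Romberg (RR) extrapolation reduces the bias uniformly over all problems with a given positive gap. Without a gap, no fixed extrapolation rule improves the worst-case order $\sqrt\alpha$.

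The analysis does not wait for the chain to mix. It cuts the trajectory at the last update of a coordinate. The estimate just before that update is independent of the subsequent trajectory. Knowing the current state therefore distorts only one sample of the coordinate, and that sample has weight $\alpha$. This gives a closed equation for conditional means and a Bellman inequality for exponential moments.

### 1.1 Related Work

**Q-learning.** The closest results are (1) and its sequels. Zhang, Huo, Chen and Xie [2] identify the $\sqrt\alpha$ bias of nonsmooth SA with independent noise. Zhang and Xie [3] extend this to Markovian noise and propose an extrapolation that cancels both $\sqrt\alpha$ and $\alpha$. These papers characterize the leading coefficient of a given tied instance, whereas we bound the remainder uniformly over instances.

Li et al. [4] establish the $H^4$ sample complexity of Q-learning and trace it to overestimation, a phenomenon studied in [5]. Their rate corresponds to an error $\sqrt{\alpha H^3}$, up to logarithms of the problem size and run length. Peng [6, 7] uses hitting times and a reverse-time argument to bound the errors of TD learning and Q-learning on finite, possibly periodic chains. These are error bounds rather than bias expansions. For synchronous Q-learning with diminishing stepsizes, Wang [8] separates a policy-evaluation error from a nonnegative maximization term and gives an inverse-gap example. Equation (2) makes the analogous separation in steady state.

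**Stochastic approximation.** Dieuleveut, Durmus and Bach [9] developed the Markov chain approach to bias and extrapolation for SGD. Huo, Chen and Xie [10] obtain an infinite bias series for Markovian linear SA, with a stepsize threshold and coefficient bounds that depend on mixing. Smooth nonlinear Markovian SA is treated in [11, 12]. A series for the linear part is thus known for finite problems and small $\alpha$. To our knowledge, its uniform form and the sharp control of $R$ are new.

We borrow conditioning on the current state from [1, 10] and comparison with zero-reward Q-learning from [1]. Last-exit decompositions [13], backward iteration [14], contraction over covering epochs [15] and risk-sensitive Bellman operators [16] are classical. Our logarithmic barrier plays the role of the total-variance argument in [17].

## 2 Preliminaries

The MDP has a finite or countable state space $\mathcal S$ and at most $A$ actions in each state. Let $\mathcal Z$ be the set of state–action pairs, $T(s\mid y)$ the transition kernel for $y\in\mathcal Z$, and $r:\mathcal Z\to[0,1]$ the reward. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)=1+\gamma H$. The optimal Q-function takes values in $[0,H]$ and satisfies
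$$q^*(y)=r(y)+\gamma\sum_sT(s\mid y)v^*(s),\qquad v^*(s)=\max_aq^*(s,a).$$

Fix an optimal action $a_s^*$ in each state and write $s^*=(s,a_s^*)$. Let $\Delta\in[0,1]$ be any number such that
$$v^*(s)-q^*(s,a)\ge\Delta\qquad\text{for all }s\text{ and all }a\ne a_s^*.$$
The choice $\Delta=0$ is always permitted.

**Behavior policy.** A fixed stationary policy generates the Markov chain $z_k=(s_k,a_k)$. We make one assumption throughout.

**Assumption 1.** The chain $(z_k)$ is irreducible and positive recurrent on $\mathcal Z$, and $z_0$ has the stationary law $\nu$.

This is weaker than Assumption 1 of [1], which also requires finiteness and aperiodicity. We extend the chain to a stationary chain indexed by $\mathbb Z$. The symbols $\mathbb P_z$ and $\mathbb E_z$ denote conditioning on $z_0=z$.

**Q-learning.** Start from $q_0$ with $\|q_0\|_\infty\le q_{\max}$ and let $\alpha\in(0,1]$. Step $k$ changes only the coordinate $z_k$:
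$$q_{k+1}(z_k)=(1-\alpha)q_k(z_k)+\alpha\Big(r(z_k)+\gamma\max_aq_k(s_{k+1},a)\Big).\tag{4}$$

**Additional notations.** For $y\in\mathcal Z$, let $\sigma_y=\max\{k\le-1:z_k=y\}$ and $N_y=s_{\sigma_y+1}$. The *last-exit kernel* is
$$K(s\mid z,y)=\mathbb P_z(N_y=s).$$
On bounded functions $f:\mathcal Z\times\mathcal Z\to\mathbb R$, define the Markov operators
$$(P_0f)(z,y)=\sum_sT(s\mid y)f(y,s^*),\qquad(P_1f)(z,y)=\sum_sK(s\mid z,y)f(y,s^*).$$
Neither depends on $\alpha$. For $\alpha\in[0,1]$, set
$$P_\alpha=(1-\alpha)P_0+\alpha P_1,\qquad G_\alpha=(I-\gamma P_\alpha)^{-1},\qquad D=\gamma(P_1-P_0).$$
We write $(\nu f)(y)=\sum_z\nu(z)f(z,y)$, and regard $r$ and $q^*$ as functions of $(z,y)$ that depend only on $y$.

For $A\ge2$, put
$$\kappa=\frac{\Delta^2}{\alpha H^2},\qquad\ell=\log(A+\kappa H),\qquad\Psi=H\min\left\{1,\ \ell\sqrt{\frac{\alpha H}{\kappa H+\log A}}\right\}.$$
At $\Delta=0$ this gives $\Psi=\min\{H,\sqrt{\alpha H^3\log A}\}$.

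## 3 Main Results

Section 3.1 constructs the stationary law and Section 3.2 expands its mean. Section 3.3 gives lower bounds, and Section 3.4 treats averaging and extrapolation.

### 3.1 Stationary Distribution and Convergence Rate

**Theorem 1.** *Let $\alpha\in(0,1]$.*

1. *The chain $(z_k,q_k)$ converges in distribution, in the product topology, to a limit $(z_\infty,q_\infty)$ with $0\le q_\infty\le H$. All moments of each coordinate converge. The limit is the only stationary law under which $\|q\|_\infty<\infty$ almost surely.*

2. *Suppose $\mathcal Z$ is finite. Let $\tau_\alpha$ be the least number of steps in which, from any start, all pairs are visited at least $1/\alpha$ times with probability at least $1/2$. For $p\ge1$, the sup-norm Wasserstein distance satisfies*
$$W_p^p\big(\mathcal L(q_k),\mathcal L(q_\infty)\big)\le(q_{\max}+H)^p\Big(1-\frac1{4H}\Big)^{\lfloor k/\tau_\alpha\rfloor}.$$

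3. *For each $y\in\mathcal Z$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$-\alpha H^2-H\sqrt{2\alpha t}\ \le\ q_\infty(y)-q^*(y)\ \le\ \alpha H^2+H\sqrt{2\alpha(H\log A+t)}.$$

By the ergodic theorem, $\alpha\tau_\alpha\to1/\nu_{\min}$ as $\alpha\to0$. Part 2 therefore recovers the order of the rate in [1] without a stepsize restriction. The behavior chain governs the time needed to reach stationarity, but it does not appear in the bounds of part 3.

### 3.2 Bias Expansion

The following is our main theorem.

**Theorem 2.** *Define $B_j=\nu(G_0D)^jq^*$ for $j\ge1$. For every $\alpha\in(0,1]$ and integer $m\ge0$,*
$$\mathbb Eq_\infty=q^*+\sum_{j=1}^m\alpha^jB_j+\varepsilon_m(\alpha)+R(\alpha),$$
*where $R(\alpha)\ge0$ does not depend on $m$, and*
$$\|B_j\|_\infty\le\frac H2(2\gamma H)^j,\qquad\|\varepsilon_m(\alpha)\|_\infty\le\frac H2(2\gamma\alpha H)^{m+1}.\tag{5}$$
*If $A=1$, then $R=0$. If $A\ge2$, then*
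$$\|R(\alpha)\|_\infty\le8\Psi,\tag{6}$$
$$\|R(\alpha)\|_\infty\le\Delta e^{-\kappa/16}\qquad\text{whenever }\kappa\ge16\log(AH).\tag{7}$$

Taking $m=1$ gives (3). Under the assumptions of [1], uniqueness of asymptotic expansions shows that $B_1$ is the vector $B$ in (1). That vector has norm at most $\gamma H^2$, however slowly the chain mixes.

The series converges for $\alpha<1/(2\gamma H)$. Under the condition in (7), its sum equals the bias up to an exponentially small error. This includes infinite chains, for which $\inf_z\nu(z)=0$ and the mixing time may be infinite.

### 3.3 Lower Bounds

An *instance* is a finite MDP together with a behavior policy whose chain is irreducible and aperiodic.

**Theorem 3.**

1. *For all $\gamma$, $\alpha$ and $m\ge0$, the supremum over instances with $A=1$ satisfies*
$$\sup\|\varepsilon_m(\alpha)\|_\infty\ge\frac{\gamma H(\gamma\alpha H)^{m+1}}{1+\gamma\alpha H}.$$

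2. *There are absolute constants $c,C>0$ with the following property. Let $\gamma\ge1/2$, $\alpha\in(0,1]$, $A\ge2$ and $0\le\Delta\le1/35$. The supremum of $\|R(\alpha)\|_\infty$ over instances with these parameters is at least $c\Delta e^{-C\kappa}$. If $\kappa\le c\log(AH)$, it is at least $c\Psi$.*

3. *Fix $\gamma$, multipliers $c_1,\dots,c_m>0$ and real weights $h_i$ with $\sum_ih_i=1$. The supremum over instances with $A=2$ satisfies*
$$\liminf_{\alpha\to0}\ \alpha^{-1/2}\sup\Big\|\sum_ih_i\,\mathbb Eq_\infty^{(c_i\alpha)}-q^*\Big\|_\infty>0.$$

For $\gamma\ge1/2$ and $\alpha H\le1$, part 1 matches the bound on $\varepsilon_m$ within a factor $2^{m+2}$. In the parameter range of part 2, Theorems 2 and 3 give the following orders, with absolute constants.

| Gap | Worst-case maximization bias |
|---|---|
| $\Delta^2\le c\alpha H\log A$ | $\min\{H,\sqrt{\alpha H^3\log A}\}$ |
| $c\alpha H\log A\le\Delta^2\le c\alpha H^2\log(AH)$ | $\min\{H,\alpha H^2\ell/\Delta\}$ |
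| $\Delta^2\ge16\alpha H^2\log(AH)$ | $\Delta\exp(-\Theta(\Delta^2/(\alpha H^2)))$ |

We do not claim matching bounds in the transition window $c<\kappa/\log(AH)<16$.

### 3.4 Tail Average and Richardson–Romberg Extrapolation

Let $\bar q^{(\alpha)}_{k_0,k}=(k-k_0)^{-1}\sum_{t=k_0}^{k-1}q_t^{(\alpha)}$. Given distinct $\alpha_1,\dots,\alpha_m\in(0,1]$, define
$$\widetilde q_{k_0,k}=\sum_{i=1}^mh_i\,\bar q^{(\alpha_i)}_{k_0,k},\qquad h_i=\prod_{j\ne i}\frac{\alpha_j}{\alpha_j-\alpha_i}.$$
The case $m=1$ is plain tail averaging.

**Corollary 1.** *For every $k_0$,*
$$\Big\|\lim_{k\to\infty}\mathbb E\widetilde q_{k_0,k}-q^*\Big\|_\infty\le\frac H2\prod_{i=1}^m(2\gamma\alpha_iH)+\sum_{i=1}^m|h_i|\,\|R(\alpha_i)\|_\infty,$$
*where the limit is coordinatewise. For finite $\mathcal Z$, the same bound holds at every $k>k_0$ after adding $(q_{\max}+H)\sum_i|h_i|(1-\frac1{4H})^{\lfloor k_0/\tau_{\alpha_i}\rfloor}$.*

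For example, if $\kappa\ge32\log(AH)$, the stepsizes $\alpha$ and $2\alpha$ leave an asymptotic bias of at most $4\alpha^2H^3+3\Delta e^{-\kappa/32}$.

Theorem 3(3) shows that the maximization terms cannot be dropped. Even a rule that cancels $\sqrt\alpha$ on each fixed instance, as in [3], has worst-case bias of order $\sqrt\alpha$. The cause is the kink of the maximum, as in the impossibility results of Hirano and Porter [18].

## 4 Proof Outline

### 4.1 Proof Outline for Theorem 1 on Convergence

Unrolling (4) into the infinite past turns it into a $\gamma$-contraction on whole trajectories. Its fixed point $(\hat q_k)_{k\in\mathbb Z}$ is the stationary solution, and $\hat q_k$ is a fixed function of $(z_k,z_{k-1},\dots)$. We take $q_\infty=\hat q_0$ and write $\hat v_k(s)=\max_a\hat q_k(s,a)$. A zero-reward recursion bounds the distance from $q_k$ to $\hat q_k$. Appendix A gives the details.

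### 4.2 Proof Outline for Theorem 2 on Bias Expansion

Coordinate $y$ does not change after its last update, so
$$\hat q_0(y)=(1-\alpha)\hat q_{\sigma_y}(y)+\alpha\big(r(y)+\gamma\hat v_{\sigma_y}(N_y)\big).\tag{8}$$

**Proposition 1.** *The vector $\hat q_{\sigma_y}$ is independent of $(N_y,z_0)$, and its law is that of $\hat q_0$ under $\mathbb P_y$. If $\tau_y^+$ is the first return time to $y$, then*
$$K(s\mid z,y)=\frac{\nu(y)}{\nu(z)}\,\mathbb E_y\Big[\mathbf 1\{s_1=s\}\sum_{n=1}^{\tau_y^+}\mathbf 1\{z_n=z\}\Big].$$
*In particular, $K(\cdot\mid y,y)=T(\cdot\mid y)$.*

Taking means in (8) gives a Bellman equation on $\mathcal Z\times\mathcal Z$ with kernel $P_\alpha$. The memory bias is the effect of replacing $P_0$ by $P_\alpha$. Taking exponential moments in (8) gives the estimate that controls $R$.

**Proposition 2.** *For $\lambda>0$, put*
$$\Lambda=\log\Big(1+(A-1)e^{-\lambda\Delta/(1+\alpha\lambda H)}\Big).$$
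*For all $z,y\in\mathcal Z$,*
$$\log\mathbb E_ze^{\lambda(\hat q_0(y)-q^*(y))}\le\alpha H^2(\lambda+\lambda^2/2)+H\Lambda,\tag{9}$$
$$\log\mathbb E_ze^{-\lambda(\hat q_0(y)-q^*(y))}\le\alpha H^2(\lambda+\lambda^2/2).\tag{10}$$

The proof takes no union bound over states or times. Both propositions are proved in Appendix B, and Theorem 2 in Appendix C. Appendices D and E prove Theorem 3 and Corollary 1.

## 5 Conclusions

The accuracy of the bias expansion for tabular Q-learning is controlled by the stepsize, the horizon, the number of actions and the gap alone. Slow mixing and poor coverage delay stationarity, but they do not affect these bounds. Two questions remain: the sharp size of $R$ when $\kappa$ is comparable to $\log(AH)$, and whether similar uniformity holds under function approximation, where an update changes many coordinates.

## A Proof of Theorem 1

### A.1 Existence and Uniqueness of the Stationary Distribution

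Almost surely, every pair is visited infinitely often in the past. For given $k$ and $y$, let $t_1>t_2>\cdots$ be the visits to $y$ strictly before time $k$. Put $\omega_j=\alpha(1-\alpha)^{j-1}$, so that $\sum_{j\ge1}\omega_j=1$. A bounded two-sided sequence solves (4) if and only if, for all $k$ and $y$,
$$q_k(y)=r(y)+\gamma\sum_{j\ge1}\omega_j\max_aq_{t_j}(s_{t_j+1},a).\tag{11}$$

The right side is a $\gamma$-contraction on $\ell^\infty(\mathbb Z\times\mathcal Z)$ and preserves the range $[0,H]$. Hence there is a unique bounded solution $\hat q$, and it takes values in $[0,H]$. Picard iteration from zero shows that $\hat q_k$ is a fixed measurable function of $(z_k,z_{k-1},\dots)$. Thus $(z_k,\hat q_k)$ is stationary.

Let $(w_k^N)_{k\ge-N}$ solve (4) with zero rewards, starting from the all-ones vector at time $-N$. The update is monotone and preserves $[0,1]$, so $w_k^N$ decreases in $N$. Its limit is a bounded two-sided solution with zero rewards, and is therefore zero.

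Since $|\max_af(a)-\max_ag(a)|\le\max_a|f(a)-g(a)|$, induction gives
$$|q_k(y)-\hat q_k(y)|\le\|q_0-\hat q_0\|_\infty\,w_k^0(y).\tag{12}$$
By stationarity, $w_k^0(y)$ has the law of $w_0^k(y)$, which tends to zero. The left side of (12) therefore tends to zero in probability whenever $\|q_0\|_\infty<\infty$ almost surely. It tends to zero in every $L^p$, $p<\infty$, when $\|q_0\|_\infty\le q_{\max}$. Any stationary law has first marginal $\nu$, so starting from that law also proves uniqueness.

### A.2 Convergence Rate and Tails

Split time into blocks of length $\tau_\alpha$. Suppose $\|w^0\|_\infty=W$ at the start of a block. The norm never increases, and each update of $y$ replaces $w^0(y)-\gamma W$ by at most $(1-\alpha)(w^0(y)-\gamma W)$. If every pair is updated at least $1/\alpha$ times, the norm at the end of the block is at most
$$\gamma W+e^{-1}(1-\gamma)W\le\Big(1-\frac1{2H}\Big)W.$$
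Given the past, this happens with probability at least $1/2$. Hence
$$\mathbb E\|w_k^0\|_\infty^p\le\mathbb E\|w_k^0\|_\infty\le\Big(1-\frac1{4H}\Big)^{\lfloor k/\tau_\alpha\rfloor},$$
and (12) proves part 2.

For part 3, average the exponential moments in Proposition 2 over $z\sim\nu$, use $\Lambda\le\log A$, and apply the Chernoff bound. The proof of Proposition 2 uses only Section A.1 and Proposition 1. ∎

## B Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

The event $\{\sigma_y=-n,\ N_y=s,\ z_0=z\}$ is the intersection of $\{z_{-n}=y\}$ with an event determined by $z_{-n+1},\dots,z_0$. The vector $\hat q_{-n}$ is determined by the chain up to time $-n$. For bounded measurable $f$, the Markov property and stationarity give
$$\mathbb E\big[f(\hat q_{\sigma_y});\ \sigma_y=-n,N_y=s,z_0=z\big]=\mathbb E_y[f(\hat q_0)]\ \nu(y)\,\mathbb P_y(s_1=s,\ \tau_y^+\ge n,\ z_n=z).$$
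Sum over $n\ge1$. The choice $f=1$ gives the formula for $K$. General $f$ then gives the independence and the law of $\hat q_{\sigma_y}$. For $z=y$, the inner sum in the formula for $K$ equals one. ∎

### B.2 Proof of Proposition 2

Write
$$U_z[Y]=\lambda^{-1}\log\mathbb E_ze^{\lambda Y},\qquad u(y)=U_y[\hat q_0(y)],\qquad\theta=\alpha\lambda.$$
By (8), $|\hat q_0(y)-\hat q_{\sigma_y}(y)|\le\alpha H$. Proposition 1 therefore gives
$$U_z[\hat q_0(y)]\le u(y)+\alpha H\qquad\text{for all }z,y.\tag{13}$$

**A Bellman inequality.** By Hölder's inequality, $U_y$ is convex. Since $U_y[0]=0$, for each fixed $s$ we have
$$U_y\big[(1-\alpha)\hat q_0(y)+\alpha\gamma\hat v_0(s)\big]\le(1-\alpha)u(y)+\alpha\gamma U_y[\hat v_0(s)].$$
Under $\mathbb P_y$, the state $N_y$ has law $T(\cdot\mid y)$ and is independent of $\hat q_{\sigma_y}$. Exponentiate (8), condition on $N_y$, and apply the last inequality. Cancelling $e^{\lambda(1-\alpha)u(y)}$ yields
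$$e^{\theta u(y)}\le\sum_sT(s\mid y)\exp\big\{\theta\big(r(y)+\gamma U_y[\hat v_0(s)]\big)\big\}.\tag{14}$$

**A barrier.** For $t\ge0$, let $\varphi(t)=\theta^{-1}\log(1+\theta t)$. This function is concave and satisfies $t-\theta t^2/2\le\varphi(t)\le t$. Its slope on $[0,H]$ is at least $1/(1+\theta H)$. For $r\in[0,1]$ and $v\in[0,H]$, concavity gives
$$\varphi(r+\gamma v)\ge(1-\gamma)\varphi(Hr)+\gamma\varphi(v)\ge r+\gamma\varphi(v)-\theta H/2.\tag{15}$$

Set $\beta=\sup_y\{u(y)-\varphi(q^*(y))\}$, which is finite. Bound the exponential of a maximum by the sum of the exponentials. Then (13) and the slope bound give
$$U_y[\hat v_0(s)]\le\alpha H+\lambda^{-1}\log\sum_ae^{\lambda u(s,a)}\le\alpha H+\beta+\varphi(v^*(s))+\Lambda/\lambda.\tag{16}$$
Because $e^{\theta\varphi(t)}=1+\theta t$ is affine, the Bellman equation implies
$$\sum_sT(s\mid y)e^{\theta\varphi(r(y)+\gamma v^*(s))}=e^{\theta\varphi(q^*(y))}.$$
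Substituting (16) and (15) into (14), we obtain
$$u(y)-\varphi(q^*(y))\le\theta H/2+\gamma(\alpha H+\beta+\Lambda/\lambda).$$
Taking the supremum gives $\beta\le\theta H^2/2+\gamma\alpha H^2+H\Lambda/\lambda$. Now (13), $\varphi(t)\le t$ and $1+\gamma H=H$ prove (9).

**The lower tail.** Put $q'=H-\hat q$ and $r'=1-r$. By (8),
$$q_0'(y)\le(1-\alpha)q'_{\sigma_y}(y)+\alpha\big(r'(y)+\gamma q'_{\sigma_y}(N_y^*)\big).$$
Also $H-q^*(y)=r'(y)+\gamma\sum_sT(s\mid y)(H-q^*(s^*))$. Repeat the argument with $q'$, $r'$ and $H-q^*$, using $q_0'(s^*)$ in place of $\hat v_0(s)$. The sum in (16) now has one term, so $\Lambda$ is replaced by zero. This proves (10). ∎

## C Proof of Theorem 2

### C.1 Step 1: An Exact Equation for the Mean

Define
$$M(z,y)=\mathbb E_z\hat q_0(y),\qquad\rho(z,(s,a))=\mathbb E_z[\hat v_0(s)-\hat q_0(s^*)]\ge0.$$
Equation (8) and Proposition 1 give
$$M(z,y)=(1-\alpha)M(y,y)+\alpha r(y)+\alpha\gamma\sum_sK(s\mid z,y)\,\mathbb E_y\hat v_0(s).\tag{17}$$
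At $z=y$ this reads
$$M(y,y)=r(y)+\gamma\sum_sT(s\mid y)\,\mathbb E_y\hat v_0(s).\tag{18}$$
Insert (18) into (17) and use $\mathbb E_y\hat v_0(s)=(M+\rho)(y,s^*)$. The result is $M=r+\gamma P_\alpha(M+\rho)$.

Since $P_\alpha$ is a Markov operator, $G_\alpha=\sum_{n\ge0}\gamma^nP_\alpha^n$ is positive and has norm $H$. Therefore
$$\mathbb Eq_\infty=\nu G_\alpha r+R(\alpha),\qquad R(\alpha):=\gamma\nu G_\alpha P_\alpha\rho.\tag{19}$$
As $0\le G_\alpha r\le H$ and $q_\infty\le H$, we have
$$0\le R(\alpha)\le\min\{H,\ H\|\rho\|_\infty\}.\tag{20}$$
If $A=1$, then $\rho=0$.

### C.2 Step 2: Expansion of the Memory Bias

The Bellman equation says $G_0r=q^*$. For $\alpha,\alpha'\in[0,1]$, the resolvent identity is
$$G_\alpha-G_{\alpha'}=(\alpha-\alpha')G_\alpha DG_{\alpha'}=(\alpha-\alpha')G_{\alpha'}DG_\alpha.\tag{21}$$
Thus $G_\alpha r=q^*+\alpha G_0DG_\alpha r$. Iterating gives the stated expansion, with
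$$\varepsilon_m(\alpha)=\alpha^{m+1}\nu(G_0D)^{m+1}G_\alpha r.\tag{22}$$
If $0\le f\le H$, then $\|Df\|_\infty\le\gamma H$. Also $\|G_0D\|\le2\gamma H$. Hence $\|(G_0D)^jf\|_\infty\le\frac H2(2\gamma H)^j$ for $j\ge1$. Taking $f=q^*$ and $f=G_\alpha r$ proves (5).

### C.3 Step 3: The Maximization Bias for an Arbitrary Gap

Put $x=\kappa H$, $X=x+\log A$ and $\lambda=6\ell/\sqrt{\alpha HX}$. If $\alpha\lambda H>1$, then $\Psi\ge H/6$, and (20) proves (6).

Assume now that $\alpha\lambda H\le1$, so that $\alpha\lambda H^2=6\Psi$. Since $\alpha Hx=\Delta^2\le1$,
$$36\ell^2=\lambda^2\Delta^2+\lambda(\alpha\lambda H)\log A\le\lambda^2+\lambda\ell.$$
It follows that $\lambda\ge5\ell\ge5\log2>3$.

We claim that $\Lambda\le3\ell^2/X=\alpha H\lambda^2/12$. If $x\le\log A$, then $\Lambda\le\log A\le2\ell^2/X$. If $x>\log A$, then $\lambda\Delta=6\ell\sqrt{x/X}\ge4\ell$, and
$$\Lambda\le Ae^{-2\ell}\le\frac1{A+x}\le\frac1X\le\frac{3\ell^2}X.$$

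Apply Jensen's inequality to (9), and use $\|\varepsilon_0\|_\infty\le\alpha H^2$. This gives
$$R=\mathbb Eq_\infty-q^*-\varepsilon_0\le2\alpha H^2+\frac{\alpha\lambda H^2}2+\frac{H\Lambda}\lambda\le\Big(\frac23+\frac12+\frac1{12}\Big)\alpha\lambda H^2\le8\Psi.$$

### C.4 Step 4: The Maximization Bias for a Large Gap

Let $\kappa\ge16\log(AH)$ and take $\lambda=\Delta/(2\alpha H^2)=\kappa/(2\Delta)$. Then $\alpha\lambda H\le1/2$, so $H\Lambda\le AHe^{-\kappa/3}\le1$.

Use $t^+\le(2/\lambda)e^{\lambda t/2-1}$, the Cauchy–Schwarz inequality and Proposition 2. For $a\ne a_s^*$,
$$\begin{aligned}\mathbb E_z\big(\hat q_0(s,a)-\hat q_0(s^*)\big)^+&\le\frac2\lambda\exp\Big\{-1-\frac{\lambda\Delta}2+\alpha H^2\Big(\lambda+\frac{\lambda^2}2\Big)+\frac{H\Lambda}2\Big\}\\&\le\frac{4\Delta}\kappa\exp\Big\{-1-\frac\kappa4+\frac\Delta2+\frac\kappa8+\frac12\Big\}\le\Delta e^{-\kappa/8}.\end{aligned}$$
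Summing over actions gives $\|\rho\|_\infty\le A\Delta e^{-\kappa/8}$. Now (20) and $AH\le e^{\kappa/16}$ prove (7). ∎

## D Proof of Theorem 3

A *corridor* with length $n$ and reward $r_0$ is a deterministic path of $n$ single-action states, each with reward $r_0$. By (11), the stationary estimate at its entrance always lies in
$$\big[r_0(1-\gamma^n)H,\ \ r_0(1-\gamma^n)H+\gamma^nH\big].\tag{23}$$
We identify a single-action state with its pair. The behavior policy is always uniform.

In each construction, state $0$ has one action, leads to state $1$, and is the only way into state $1$. Equations (17) and (18) and stationarity then give
$$\mathbb Eq_\infty(0)=M(0,0)=r(0)+\gamma\,\mathbb E[\hat v_0(1)\mid s_0=1].\tag{24}$$

### D.1 The Memory Bias

Take single-action states $0,\dots,n$ with reward $1$. From $i\ge1$, move to $\min\{i+1,n\}$ with probability $1-\gamma^n$. Otherwise enter a separate zero-reward corridor of length $n$ that leads to $i-1$. This chain is irreducible and aperiodic, and $q^*(0)\to H$ as $n\to\infty$.

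Given $z_0=i<n$, the last exit from $i+1$ must have entered its corridor. With $m_i=M(i,i)$, equations (17), (18) and (23) yield
$$M(i,i+1)=(1-\alpha)m_{i+1}+\alpha+\mathcal O(\gamma^nH),\qquad m_i=1+\gamma M(i,i+1)+\mathcal O(\gamma^nH).$$
Thus $m_0\to(1+\gamma\alpha)/(1-\gamma+\gamma\alpha)$. By (24), for every $\alpha\in(0,1]$,
$$\mathbb Eq_\infty(0)-q^*(0)\longrightarrow-\gamma H\,\frac{\gamma\alpha H}{1+\gamma\alpha H}.$$
The bounds (5) are uniform in $n$. Every subsequential limit of $(B_1(0),\dots,B_m(0))$ must therefore consist of the Taylor coefficients of this function of $\alpha$. Subtracting the Taylor polynomial proves part 1.

### D.2 The Maximization Bias

**Construction.** Fix an integer $L\ge1$ and an odd integer $b\ge1$ such that $p:=\alpha Lb\le1$. Take levels $0,\dots,n$, with $n+1$ identified with $0$. Add two corridors of length $n$ that lead to $0$, one with reward $1$ and one with reward $0$. State $0$ has reward $1/2$. Each level $1\le i\le n$ has the following actions.

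- One *safe* action has reward $1/2$ and leads to $i+1$.
- Each of $A-1$ *risky* actions has reward $1/2-\Delta$ and a random outcome $\eta$. The outcomes $\eta=1$ and $\eta=-1$ each have probability $p/2$, and lead to the reward-$1$ and reward-$0$ corridor respectively. The outcome $\eta=0$ leads to $i+1$.

The chain is irreducible, and it is aperiodic because it has cycles of lengths $n+1$ and $n+2$. The Bellman equation is solved by $v^*=H/2$ on the levels and $v^*=H/2\pm(1-\gamma^n)H/2$ at the corridor entrances. The safe actions are therefore optimal, with gap $\Delta$, and we choose them as $a_s^*$.

The safe pairs and state $0$ form a deterministic cycle on which $K=T$. For any $f$, the function $G_0Df$ vanishes when its second argument lies on this cycle. By (22), $R(\alpha)(0)$ is the whole bias at state $0$.

**A recursion over levels.** Define $\underline q$ on levels $n,n-1,\dots,1$ by (11), with three successor values frozen. Use $(1-\gamma^n)H$ for the reward-$1$ corridor, and $0$ for the other corridor and for state $0$. By (23) and induction, $\underline q\le\hat q$. Put
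$$d_i=\mathbb E\big[\max_a\underline q_0(i,a)\mid s_0=i\big]-H/2,\qquad d_{n+1}=-H/2.$$
By (24), $R(\alpha)(0)\ge\gamma d_1$.

Given $s_0=i$, the past consists of i.i.d. excursions from $i$. Let $\mathcal G$ record the first action and outcome of all these excursions. An excursion that moves to $i+1\le n$ contains one run through the higher levels. Given $\mathcal G$, these runs are i.i.d., with the same law as the past runs seen from $s_0=i+1$.

At the start of a run, $\max_a\underline q(i+1,a)$ is a fixed function of the earlier runs. Its conditional mean given $\mathcal G$ is therefore $H/2+d_{i+1}$. For $i=n$, the frozen value is also $H/2+d_{n+1}$.

Let $\eta_{a,j}$ be the $j$th most recent outcome of risky action $a$ at level $i$. These variables are i.i.d. over $a$ and $j$. Still conditioning on $s_0=i$, equation (11) gives
$$\mathbb E[\underline q_0(i,\mathrm{safe})\mid\mathcal G]-\frac H2=\gamma d_{i+1},$$
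$$\mathbb E[\underline q_0(i,a)\mid\mathcal G]-\frac H2\ge-\Delta-\gamma^nH+\gamma\sum_j\omega_j\Big(\frac H2\eta_{a,j}+(1-|\eta_{a,j}|)d_{i+1}\Big).\tag{25}$$

Split the $Lb$ most recent nonzero outcomes of $a$ into $L$ consecutive groups of size $b$. Let $\mathcal E_a$ be the event that every group has a positive sum. It has probability $2^{-L}$ and is independent of $(|\eta_{a,j}|)_j$. Hence
$$\mathbb E\Big[\sum_j\omega_j|\eta_{a,j}|\ \Big|\ \mathcal E_a\Big]=p.$$

A sum $S_b$ of $b$ fair signs satisfies $\mathbb E|S_b|\ge(\mathbb ES_b^2)^{3/2}/(\mathbb ES_b^4)^{1/2}\ge\sqrt{b/3}$. Given $\mathcal E_a$, each of the first $Lb$ signs thus has mean at least $1/\sqrt{3b}$, and later signs have mean zero.

The spacings between nonzero outcomes are geometric with parameter $p$. The expected total weight of the first $Lb$ such outcomes is therefore $p(1-\zeta^{Lb})$, where
$$\zeta=\frac{p(1-\alpha)}{\alpha+p(1-\alpha)}\le\frac{Lb}{Lb+1}.$$
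This weight is at least $p/2$. Consequently,
$$\mathbb E\Big[\sum_j\omega_j\eta_{a,j}\ \Big|\ \mathcal E_a\Big]\ge\frac p{2\sqrt{3b}}=\frac{\sqrt{\alpha Lp}}{2\sqrt3}.$$

Select the first risky action for which $\mathcal E_a$ occurs, and the safe action if there is none. This choice is $\mathcal G$-measurable. It is risky with probability
$$\chi=1-(1-2^{-L})^{A-1}\ge\tfrac14\min\{1,A2^{-L}\}.$$
The maximum over actions is at least the selected value. With $g=\gamma H\sqrt{\alpha Lp}/7-\Delta$, inequality (25) and independence across actions give
$$d_i\ge\gamma(1-\chi p)d_{i+1}+\chi g-\gamma^nH.$$
If $Lp\ge784\kappa$, then $H\sqrt{\alpha Lp}\ge28\Delta$, and so $g\ge H\sqrt{\alpha Lp}/28$. In that case,
$$\liminf_{n\to\infty}R(\alpha)(0)\ge\frac{\gamma\chi g}{1/H+\chi p}\ge\frac H{112}\sqrt{\frac{\alpha L}p}\,\min\{1,\chi Hp\}.\tag{26}$$

**Choice of parameters.** Let $C_1=3\cdot784$, and suppose that
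$$\max\{\alpha L,\ C_1\kappa/L\}\le p_0\le1.\tag{27}$$
Take the largest odd $b$ with $\alpha Lb\le p_0$. Then $p_0/3\le p\le p_0$. For large $n$, (26) gives
$$R(\alpha)(0)\ge c'H\sqrt{\alpha L/p_0}\ \min\{1,\ Hp_0,\ Hp_0A2^{-L}\},\tag{28}$$
with an absolute constant $c'>0$. Since $\Delta\le1/35$ and $H\ge2$, we also have
$$C_1\kappa\le1/(2\alpha)\le\lfloor1/\alpha\rfloor.\tag{29}$$

The exponential bound is trivial for $\Delta=0$. For $\Delta>0$, take $L=\lceil C_1\kappa\rceil$ and $p_0=1$. Condition (27) holds by (29), and $H\sqrt{\alpha L}\ge\Delta$. Thus (28) is at least $c'\Delta2^{-C_1\kappa-1}$.

Now suppose that $\kappa\le\log(AH)/(28C_1)$. With $x=\kappa H$ and $X=x+\log A$, take
$$L=\min\{\lceil\ell/2\rceil,\lfloor1/\alpha\rfloor\},\qquad p_0=\max\{\alpha L,\ C_1\kappa/L,\ 1/H\}.$$
For (27), we need $C_1\kappa\le L$. This is clear if $C_1\kappa\le1$. Otherwise $H<C_1x$, so $\log(AH)\le\log C_1+2\ell\le14\ell$. Then $C_1\kappa\le\ell/2$, which suffices by (29).

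Next, $Hp_0\ge\max\{1,x/L\}\ge(1+x)/(2L)$. Since $2L\le2^L$ and $L\le\ell/2+1$,
$$Hp_0A2^{-L}\ge e^\ell4^{-L}\ge1/4.$$
The minimum in (28) is therefore at least $1/4$.

If $L=\lfloor1/\alpha\rfloor$, then $\alpha L/p_0\ge1/2$. Otherwise $L\ge\ell/2$, and $\ell\le X$ gives
$$\frac{\alpha L}{p_0}=\min\Big\{1,\ \frac{\alpha HL^2}{C_1x},\ \alpha HL\Big\}\ge\frac1{4C_1}\min\Big\{1,\frac{\alpha H\ell^2}X\Big\},$$
where the middle entry is omitted if $x=0$. In both cases, (28) is at least an absolute multiple of $\Psi$. This proves part 2.

### D.3 Extrapolation without a Gap

Let state $0$ have reward $1/2$, and give state $1$ two actions. The safe action has reward $1/2$ and enters a corridor of length $n+1$ with reward $1/2$. The risky action has reward $1/2-\Delta$ and enters, with equal probabilities, one of two corridors of length $n$ with rewards $1$ and $0$. All corridors lead to $0$. Then $q^*(0)=H/2$.

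By (11), (23) and (24), as $n\to\infty$ the bias at state $0$ tends to
$$\gamma\,\mathbb E\Big(\frac{\gamma H}2\sum_j\omega_j\eta_j-\Delta\Big)^+,$$
where the $\eta_j$ are independent fair signs.

As $\alpha\to0$, the variable $\alpha^{-1/2}\sum_j\omega_j\eta_j$ is bounded in $L^2$ and converges to $\mathcal N(0,1/2)$ by Lindeberg's theorem. Set $\Delta=t\sqrt\alpha$ with $t\ge0$. Letting first $n\to\infty$ and then $\alpha\to0$, the extrapolated bias divided by $\sqrt\alpha$ tends to
$$\phi(t)=\gamma\sum_ih_i\,\mathbb E\Big(\gamma H\sqrt{c_i/8}\,Z-t\Big)^+,\qquad Z\sim\mathcal N(0,1).$$
Its right derivative at zero is $-\frac\gamma2\sum_ih_i=-\gamma/2$. Hence $\phi(t)\ne0$ for some $t>0$, which proves part 3. ∎

## E Proof of Corollary 1

Let $F(\alpha)=G_\alpha r$, so that $F(0)=q^*$. The $h_i$ are the Lagrange weights for evaluation at zero. Newton's interpolation formula gives
$$F(0)-\sum_ih_iF(\alpha_i)=(-1)^m\Big(\prod_i\alpha_i\Big)F[\alpha_1,\dots,\alpha_m,0],$$
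where the brackets denote a divided difference. By (21) and induction on the number of nodes,
$$F[\alpha_1,\dots,\alpha_m,0]=G_{\alpha_1}D\cdots G_{\alpha_m}Dq^*.$$
As in Section C.2, this function has norm at most $\frac H2(2\gamma H)^m$. Apply $\nu$ and use (19) to bound $\sum_ih_i\mathbb Eq_\infty^{(\alpha_i)}-q^*$.

Theorem 1(1) identifies $\sum_ih_i\mathbb Eq_\infty^{(\alpha_i)}$ with the limit of $\mathbb E\widetilde q_{k_0,k}$. Theorem 1(2) with $p=1$ gives the additional term for finite $k$. ∎
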